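# Subanalytic semismooth systems without regularity: a nonmonotone method and a polylogarithmic bound in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of nonmonotone semismooth inexact Newton methods assumes BD-regularity and a smoothness property of the merit function. We show that locally Lipschitz subanalytic systems $F(x)=0$ in $\mathbb R^n$ can be solved at a rate faster than any polynomial rate without either assumption. Given a Lipschitz bound and a ball containing a solution, a deterministic method finds a point with $\|F(x)\|\le\varepsilon$ using $O(\log^{8n^2+4n+2}(1/\varepsilon))$ evaluations of $F$ and of one generalized Jacobian. The number of real arithmetic operations is also polylogarithmic. The constants depend on the system, and the method is not intended for practical use. The proof rests on an extension of Newman's rational approximation theorem to all continuous subanalytic functions on a cube.

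We also give a nonmonotone line-search method whose steps cost $O(n^2)$ operations. For a Lipschitz, globally subanalytic function that is bounded below, it finds a Goldstein $(\sigma,\delta)$-stationary point with $\delta^{-1}\sigma^{-o(1)}$ evaluations, up to logarithmic factors.

**Keywords:** Semismooth Systems, Nonmonotone Methods, Singular Solutions, Subanalytic Functions, Rational Approximation, Karush–Kuhn–Tucker Systems.

## 1 Introduction

We consider the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz and semismooth. Inexact Newton methods were introduced for smooth systems in [10], globalized in [13], and carried over to nonsmooth systems in [23]. In the nonmonotone version of Bonettini and Tinti [4], the steps $s_k=x_{k+1}-x_k$ satisfy

$$\|F(x_k)+H_ks_k\|\le\eta_k\|F(x_{\ell(k)})\|, \tag{2}$$

$$\|F(x_k+s_k)\|\le(1-\beta(1-\eta_k))\|F(x_{\ell(k)})\|. \tag{3}$$

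Here $H_k\in\partial_BF(x_k)$, $\eta_k\in[0,1)$, $\beta\in(0,1)$, and $x_{\ell(k)}$ has the largest residual among the last $N+1$ iterates.

The convergence theorem of [4] requires a BD-regular accumulation point. It also requires a property of $\Psi=\frac12\|F\|^2$ that holds when $\Psi$ is continuously differentiable. It does not bound the work, and the benefit of the memory is shown by experiments. This raises two questions. How fast can (1) be solved when both assumptions are dropped? And how should the past iterates be used?

We study these questions for subanalytic maps. Locally Lipschitz subanalytic maps are semismooth [2], and they include the usual reformulations of variational inequalities with analytic data. Our methods see only $F(x)$ and one element of $\partial_BF(x)$ at the points they choose. There are three results.

1. Suppose that a Lipschitz bound and a ball containing a solution are known. Then $\|F(x)\|\le\varepsilon$ can be reached with $C\log^{8n^2+4n+2}(1/\varepsilon)$ evaluations and polylogarithmically many real arithmetic operations (Theorem 5.1). The solutions may be singular and nonisolated. The past evaluations are used to fit a rational model of the merit function.
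2. No method obeying (2)–(3) has such a bound uniformly in the starting point, whatever its memory. This holds already for a polynomial system in two variables (Proposition 5.1).
3. Let $f$ be globally subanalytic and $G$-Lipschitz, and let $\Delta>f(x_0)-\inf f$. A nonmonotone line-search method finds a Goldstein $(\sigma,\delta)$-stationary point with $(G/\delta)\,(\Delta/G\sigma)^{o(1)}$ evaluations, up to logarithmic factors (Theorem 3.1). The past iterates are used as centres of quadratic penalties.

These are results in fixed dimension. The constants depend on the function and may be very large. The constant in the first result includes the cost of a coarse global search, and that method calls decision procedures from real algebraic geometry.

**Earlier work.** Without regularity, the standard rates come from the Łojasiewicz inequality and are polynomial in $1/\varepsilon$; see for example [14]. Nearly linear local convergence for nonsmooth functions is known under growth conditions [9], [20]. In black-box global optimization, the exponential rates of [24] need the near-optimality dimension to be zero.

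For Goldstein stationarity [15], the bound $\tilde O(\Delta G^2/\sigma\delta^3)$ is due to [31]. Cutting planes improve it in low dimension [8], and a deterministic version is given in [17]. All these bounds are at least of order $\Delta/\sigma\delta$. Rates for the subgradient method on semialgebraic functions are proved in [6]. The lower bounds in [11], [18] concern general Lipschitz functions.

Several of our ingredients are borrowed. Algorithm 3.1 combines the cutting planes of [8] with a bisection like that of [17]. Lemma 3.2 is a Goldstein version of Yomdin's quantitative Sard theorem [30]. Nested quadratic penalties are used for convex problems in [1], [19], and learning from counterexamples by the ellipsoid method goes back to [22]. Theorem 4.1 extends Newman's theorem on $|t|$ [25]. The closest multivariate results we know concern ReLU networks [28] and functions with curves of singularities [5].

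Section 2 collects the properties of subanalytic functions that we need. Section 3 treats the nonmonotone method and Section 4 the method with rational models. Section 5 applies both to (1) and to Karush–Kuhn–Tucker systems.

## 2 The subanalytic case

We write $B(x,r)$ for the closed Euclidean ball and $\partial f$ for Clarke's generalized gradient. A point $x$ is *critical* if $0\in\partial f(x)$. The letter $C$ denotes constants that may change from line to line.

**Definition 2.1** ([12]) A set is *tame* if it is globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$. A function is tame if its graph is tame. A *tame family* is the family of fibres of one tame set or function.

Semialgebraic functions are tame, and so are the restrictions of continuous subanalytic functions to closed cubes or balls.

**Proposition 2.1** ([12]; for (d), [30, Chapters 3 and 5])

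(a) A set defined from tame sets by a first-order formula is tame. A tame family of nonempty sets has a tame selection. A tame function is continuous outside a tame null set.

(b) In a tame family of sets, the number of connected components is bounded. In a tame family of real functions of one variable, each domain splits into boundedly many points and open intervals on which the function is $C^1$ and monotone.

(c) A tame function $e:(0,1]\to\mathbb R$ is $O(t^{-C})$ as $t\to0$. If it tends to zero, it is $O(t^\gamma)$ for some $\gamma>0$.

(d) If $\Sigma$ is a bounded tame null set, its $t$-neighbourhood has volume at most $Ct$ for $0<t\le1$.

**Proposition 2.2** ([3], [7]) Let $f$ be tame and locally Lipschitz.

(a) The graph of $\partial f$ is tame, and $f$ has finitely many critical values.

(b) If $y(t)$ is a $C^1$ curve, then for almost every $t$ we have $(f\circ y)'(t)=\langle g,y'(t)\rangle$ for all $g\in\partial f(y(t))$.

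(c) If $f$ equals $\bar f$ on a compact set, there are $c>0$ and $\theta\in(0,1)$ such that, near this set,

$$\operatorname{dist}(0,\partial f(x))\ge c\,|f(x)-\bar f|^\theta. \tag{4}$$

The next statement consists of cell decomposition and a weak form of the preparation theorem. In it we write $x=(x',t)\in\mathbb R^{n-1}\times\mathbb R$.

**Proposition 2.3** ([12]; [21], [26])

(a) Up to a tame null set, every tame set is a finite disjoint union of sets $\{x'\in D',\ b_1(x')<t<b_2(x')\}$, where $D'$ is tame and $b_1,b_2$ are tame or infinite.

(b) Let $u:\mathbb R^n\to\mathbb R$ be tame. Up to a tame null set, $\mathbb R^n$ is a finite disjoint union of tame sets $D$ on each of which $t\ne b(x')$ and

$$u(x)=a(x')\,|t-b(x')|^{\alpha}\,V(\psi(x)),\qquad \psi_i(x)=a_i(x')\,|t-b(x')|^{\alpha_i}. \tag{5}$$

Here $a,a_i,b$ are tame, the exponents are rational, $\psi=(\psi_1,\dots,\psi_l)$ is bounded on $D$, and $V$ is analytic near the closure of $\psi(D)$. All these data depend on $D$.

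Throughout Sections 2–4 we make the following assumption.

**H1** The function $f:\mathbb R^n\to\mathbb R$ is tame and Lipschitz with a known constant $G$. An *evaluation* at $x$ returns $f(x)$ and an arbitrary element of $\partial f(x)$.

Operations are counted in the real-number model, with square roots allowed.

**Definition 2.2** ([15]) Let $\partial_\sigma f(x)$ be the convex hull of all $\partial f(y)$ with $y\in B(x,\sigma)$. The point $x$ is *$(\sigma,\delta)$-stationary* if $\operatorname{dist}(0,\partial_\sigma f(x))\le\delta$.

**Lemma 2.1** Let $K$ be a closed cube. There are $C,\gamma>0$ such that, for $x\in K$ and $0<\sigma\le1$:

(a) if $x$ is $(\sigma,\delta)$-stationary, some $\hat x\in B(x,C\sigma^\gamma)$ satisfies $\operatorname{dist}(0,\partial f(\hat x))\le\delta+C\sigma^\gamma$;

(b) if $f$ has a critical point and $x$ is $(\sigma,\sigma)$-stationary, then $B(x,C\sigma^\gamma)$ contains a critical point.

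**Proof.** Let $e_1(\sigma)$ be the supremum of the distance from $(x,g)$ to the graph of $\partial f$, over $x\in K$ and $g\in\partial_\sigma f(x)$. Let $e_2(\sigma)$ be the supremum of the distance from $x$ to the critical set, over the $(\sigma,\sigma)$-stationary points of $K$, or zero if there are none. Both functions are tame and bounded.

The map $\partial f$ is upper semicontinuous with compact convex values. Hence, if $x_k\to x$, $\sigma_k\to0$ and $\partial_{\sigma_k}f(x_k)\ni g_k\to g$, then $g\in\partial f(x)$. By compactness, $e_1$ and $e_2$ tend to zero, and Proposition 2.1(c) applies. $\square$

We shall use the ellipsoid method [16] twice. Given a halfspace whose boundary passes through the centre of the current ellipsoid in $\mathbb R^d$, a *cut* replaces the ellipsoid by the smallest one containing its intersection with the halfspace. A cut costs $O(d^2)$ operations and multiplies the volume by at most $e^{-1/(2d+2)}$. So if the method starts from a ball of radius $r_1$, it cannot retain a ball of radius $r_0$ through

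$$T(d,r_1/r_0)=1+\lceil 2d(d+1)\ln(r_1/r_0)\rceil \tag{6}$$

cuts.

## 3 A nonmonotone method

In this section $\varphi$ denotes a function of the form

$$\varphi(x)=f(x)+a\|x\|^2+\langle b,x\rangle+b_0.$$

These functions form one tame family, and an evaluation of $f$ gives an evaluation of $\varphi$.

### 3.1 A line-search algorithm

Without a smooth merit function, a direction computed from one generalized Jacobian need not be a descent direction. The following procedure uses each failed line search to correct the direction. Its input is $\varphi$, $x$, $\sigma$, $\delta$, and a number $G'\ge\delta$ that bounds the generalized gradients of $\varphi$ on $B(x,\sigma)$.

**Algorithm 3.1**

**Step 1** Take the unit ball of $\mathbb R^n$ as the ellipsoid.

**Step 2** If $T(n,4G'/\delta)$ cuts have been made, report that $x$ is stationary. Otherwise let $u$ be the centre. If $\|u\|>1$, cut with $\{v:\langle u,v-u\rangle\le0\}$ and repeat this step.

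**Step 3** If $\varphi(x+\sigma u)\le\varphi(x)-\sigma\delta/4$, return $y=x+\sigma u$.

**Step 4** (Line search) Put $\omega(\tau)=\varphi(x+\tau\sigma u)/\sigma+\tau\delta/2$. Evaluate $\varphi$ at $\tau=0$ and $\tau=1$. Then bisect $[0,1]$ repeatedly, evaluating at each midpoint and keeping the half on which $\omega$ has the larger increment. End the search as soon as an evaluation returns a vector $g$ with $\langle g,u\rangle>-\delta/2$.

**Step 5** If $g=0$, report that $x$ is stationary. Otherwise cut with $\{v:\langle g,v-u\rangle\le0\}$ and go to Step 2.

**Lemma 3.1** Algorithm 3.1 ends after at most $C\log^2(2G'/\delta)$ evaluations, where $C$ depends only on $f$. Either it returns $y\in B(x,\sigma)$ with $\varphi(y)\le\varphi(x)-\sigma\delta/4$, or $x$ is $(\sigma,\delta)$-stationary for $\varphi$.

**Proof.** Consider Step 4, and let

$$E=\{\tau\in[0,1]:\ \langle g,u\rangle\le-\delta/2\ \text{ for some } g\in\partial\varphi(x+\tau\sigma u)\}.$$

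By Proposition 2.1(b), $E$ has at most $\nu$ components, where $\nu$ depends only on $f$. By Proposition 2.2(b), $\omega'\le0$ almost everywhere on $E$.

As long as the search continues, all the evaluated values of $\tau$ lie in $E$. The discarded halves therefore have disjoint interiors and endpoints in $E$, so at most $\nu$ of them fail to be contained in $E$.

The mean slope of $\omega$ on the current interval initially exceeds $\delta/4$, never decreases, and is at most $2G'$. It at least doubles whenever the discarded half lies in $E$. Hence Step 4 makes at most $\nu+3+\log_2(8G'/\delta)$ evaluations. Together with (6), this gives the bound.

Suppose that $x$ is not $(\sigma,\delta)$-stationary. Then $g=0$ cannot occur. Moreover, there is a unit vector $\bar u$ with $\langle g,\bar u\rangle\le-\delta$ for all $g\in\partial_\sigma\varphi(x)$. Every $v\in B(\frac34\bar u,\delta/4G')$ satisfies $\|v\|\le1$ and $\langle g,v\rangle\le-\delta/2$ for all these $g$. This ball survives every cut. By (6), the algorithm must return in Step 3. $\square$

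The outer method calls Algorithm 3.1 with a large radius. When it is blocked, it stores the current point as a reference point and passes to a smaller radius. It returns to the larger radius as soon as a prescribed decrease has been obtained.

Let $\Delta>f(x_0)-\inf f$, $\sigma>0$ and $0<\delta\le G$. Define

$$\Lambda=\max\Big\{2,\frac{\Delta}{G\sigma}\Big\},\qquad q=\Big\lceil\sqrt{\log_2\Lambda}\,\Big\rceil,\qquad S=2^q,\qquad \bar\delta=\frac{\delta}{5q},$$

$$\Delta_i=\Delta S^{-i},\qquad \rho_i=\frac{\Delta_i}{\bar\delta},\qquad \sigma_i=\frac{\Delta_{i+1}}{2G}.$$

**Algorithm 3.2** Call the following procedure at level $i=0$, with $\varphi_0=f$ and $c_0=x_0$.

**Step 1** Set $x=c_i$ and $\varphi_{i+1}=\varphi_i+\Delta_i\|\cdot-c_i\|^2/\rho_i^2$.

**Step 2** If $\varphi_i(x)\le\varphi_i(c_i)-\Delta_i$, return $x$.

**Step 3** Apply Algorithm 3.1 to $\varphi_{i+1}$ at $x$, with radius $\sigma_i$, tolerance $\bar\delta/S$ and $G'=2G$. If it returns $y$, set $x=y$ and go to Step 2.

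**Step 4** If $i=q-1$, stop the whole algorithm with output $x$. Otherwise call level $i+1$ with $\varphi_{i+1}$ and $c_{i+1}=x$. Replace $x$ by the returned point and go to Step 2.

The values of $f$ need not decrease from one step to the next. As in (3), they are controlled through earlier iterates, here the reference points $c_0,\dots,c_i$.

### 3.2 Convergence analysis

The main point is that each level is blocked only a bounded number of times. This follows from the next estimate.

**Lemma 3.2** There is $\nu\ge1$, depending only on $f$, with the following property. Let $0<\sigma\le\rho$, and let $G'$ bound the generalized gradients of $\varphi$ on $B(c,2\rho)$. Then the set

$$E=\{\varphi(x):\ x\in B(c,\rho)\text{ is }(\sigma,\delta)\text{-stationary for }\varphi\}$$

has at most $\nu$ components, and its measure is at most $\nu(\rho\delta+G'\sigma)$.

**Proof.** The bound on the components is Proposition 2.1(b).

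Let $t\in E$. By Carathéodory's theorem, there are $x(t)\in B(c,\rho)$, points $y_0(t),\dots,y_n(t)\in B(x(t),\sigma)$, vectors $g_j\in\partial\varphi(y_j(t))$ and convex weights $\lambda_j$ such that

$$\varphi(x(t))=t,\qquad \Big\|\sum_j\lambda_jg_j\Big\|\le\delta.$$

Choose $x$ and the $y_j$ as tame functions of $t$ and of all the parameters. Put $w_j(t)=\varphi(y_j(t))-t$.

The coordinates of $x-c$, the coordinates of $y_j-x$, and the functions $w_j$ are bounded in absolute value by $\rho$, $\sigma$ and $G'\sigma$, respectively. Each of them is $C^1$ and monotone on boundedly many pieces. Therefore

$$\int_E\|x'\|\,dt\le C\rho,\qquad \int_E\|y_j'-x'\|\,dt\le C\sigma,\qquad \int_E|w_j'|\,dt\le CG'\sigma .$$

By Proposition 2.2(b), $1=\langle g_j,y_j'\rangle-w_j'$ for every $j$ and almost every $t\in E$. Taking the convex combination with weights $\lambda_j$ gives

$$1\le\delta\|x'\|+G'\sum_j\|y_j'-x'\|+\sum_j|w_j'|.$$

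Integration over $E$ completes the proof. $\square$

**Theorem 3.1** Assume H1. Let $\Delta>f(x_0)-\inf f$, $\sigma>0$ and $0<\delta\le G$. Then Algorithm 3.2 outputs a $(\sigma,\delta)$-stationary point $x$ of $f$, with $f(x)\le f(x_0)$, after at most

$$\frac G\delta\,\log^2\!\Big(\frac{2G}\delta\Big)\,\exp\!\big(C\sqrt{\log\Lambda}\,\big) \tag{7}$$

evaluations. The number of operations is $O(n^2)$ times (7). The constant $C$ depends only on $f$, and one constant serves for all Lipschitz members of a tame family.

**Proof.** *Confinement.* Within a call at level $i$, the value $\varphi_{i+1}(x)$ never increases. So whenever Step 3 is reached,

$$\varphi_i(c_i)-\Delta_i<\varphi_i(x)\le\varphi_{i+1}(x)\le\varphi_i(c_i). \tag{8}$$

It follows that $\|x-c_i\|<\rho_i$. Since $2\rho_{i+1}\le\rho_i$ and $\sigma_i\le\rho_i$, we obtain

$$B(x,\sigma_i)\subset B(c_i,2\rho_i)\subset\dots\subset B(c_0,2\rho_0).$$

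On $B(c_j,2\rho_j)$, the penalty added at level $j$ has gradient of norm at most $4\bar\delta$. Hence, on $B(c_i,2\rho_i)$,

$$\|\nabla(\varphi_{i+1}-f)\|\le4q\bar\delta\le G. \tag{9}$$

In particular, the choice $G'=2G$ is valid.

*Work in one call.* A return in Step 3 lowers $\varphi_{i+1}$ by at least $\sigma_i\bar\delta/4S$. By (8), this happens at most $1+8GS^2/\bar\delta$ times.

The values of $\varphi_{i+1}$ at successive visits to Step 4 decrease by at least $\Delta_{i+1}$. By Lemmas 3.1 and 3.2, they lie in a set with at most $\nu$ components and measure at most

$$\nu(\rho_i\bar\delta/S+2G\sigma_i)=2\nu\Delta_{i+1}.$$

So one call visits Step 4 at most $3\nu$ times.

*Total work.* There are at most $(3\nu)^q$ calls in all. Each application of Algorithm 3.1 costs $O((q+\log(2G/\delta))^2)$ evaluations. The total is at most $C^q(G/\delta)\log^2(2G/\delta)$, which gives (7). The number of cuts satisfies the same bound.

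*Output.* By the choice of $\Delta$, the call at level $0$ cannot return. The algorithm therefore stops at level $q-1$, at a point $x$ that is $(\sigma_{q-1},\bar\delta/S)$-stationary for $\varphi_q$. Since $S^q\ge\Lambda$, we have $\sigma_{q-1}\le\sigma$. By (9),

$$\operatorname{dist}(0,\partial_\sigma f(x))\le\bar\delta/S+4q\bar\delta\le\delta.$$

Also, (8) gives $f(x)\le\varphi_q(x)\le\varphi_{q-1}(c_{q-1})\le\dots\le f(x_0)$.

Finally, apart from $n$, the constants in Lemmas 3.1 and 3.2 come from Proposition 2.1(b). They remain uniform when the parameters of a tame family are added. $\square$

Because (7) depends so weakly on $\sigma$, the radius can be taken smaller than every power of $\delta$. This gives a rate in terms of the ordinary Łojasiewicz exponent.

**Corollary 3.1** Assume H1, let $\{f\le f(x_0)\}$ be bounded, and fix $\Delta>f(x_0)-\inf f$. For $j\ge1$, let $x_j$ be the output of Algorithm 3.2 started at $x_{j-1}$, with $\delta=G2^{-j}$ and $\sigma=2^{-j^{3/2}}$. Then $f(x_j)$ decreases to a limit $\bar f$, and all accumulation points are critical. If (4) holds near the set of accumulation points, then $f(x_j)-\bar f\le\varepsilon$ after $\varepsilon^{-\theta-o(1)}$ evaluations in total.

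**Proof.** Lemma 2.1(a) provides points $\hat x_j$ with

$$\|\hat x_j-x_j\|\le C2^{-\gamma j^{3/2}},\qquad \operatorname{dist}(0,\partial f(\hat x_j))\le C2^{-j}.$$

Thus the accumulation points are critical. Applying (4) at $\hat x_j$ and using the Lipschitz property gives $f(x_j)-\bar f\le C2^{-j/\theta}$. By (7), the first $j$ runs cost $2^{j+O(j^{3/4})}$ evaluations. $\square$

## 4 A method with rational models

We now remove the polynomial dependence on the accuracy. The linear model in (2) is replaced by a rational model of $f$. Such models can resolve kinks, and the conditions for fitting them are linear in their coefficients.

### 4.1 Rational approximation

**Definition 4.1** A rational function has *size at most $s$* if it can be written as $P/Q$, where $P$ and $Q$ are real polynomials of degree at most $s$, their coefficient vectors have $\ell^1$ norm at most $2^s$, and $Q\ge1$ everywhere.

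Size is essentially multiplicative under composition. Let $A$ be a function of $l$ variables of size at most $a\in\mathbb N$, and let $R_i=P_i/Q_i$ have size at most $s$. Multiplying numerator and denominator by $\prod_iQ_i^a$ shows that

$$\operatorname{size}A(R_1,\dots,R_l)\le a(ls+1). \tag{10}$$

The one-dimensional case is classical. We include a proof in order to control the coefficients.

**Lemma 4.1** For every $\alpha\in\mathbb R$ there is $C$ such that, for every integer $m\ge1$, some rational function of size at most $Cm^3$ approximates $|t|^\alpha$ within $2^{-m}$ on $2^{-m}\le|t|\le2^m$.

**Proof.** The function $|t|^\alpha$ is a finite product of factors $t^2$ and $|t|^{-2\lambda}$ with $0<\lambda<1$. Each factor is at most $2^{2m}$ on the given set. After replacing $m$ by a fixed multiple, it is therefore enough to treat

$$|t|^{-2\lambda}=\frac{\sin\pi\lambda}{\pi}\int_{-\infty}^{\infty}\frac{e^{-\lambda v}}{1+e^{-v}t^2}\,dv .$$

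On the strip $|\operatorname{Im}v|\le\pi/2$, the integrand is analytic, and its modulus is at most $\sqrt2$ times its value at $\operatorname{Re}v$. So its absolute integrals along horizontal lines are at most $M=C2^{2m}$. The trapezoidal rule with step $h$ then has error at most $2M/(e^{\pi^2/h}-1)$ [29, Theorem 5.1].

For real $v$, the integrand is at most $\min\{e^{-\lambda v},2^{2m}e^{(1-\lambda)v}\}$. Take $h=1/(C'm)$ and keep the nodes with $|v|\le C'm$. For a large fixed $C'$, the total error is at most $2^{-m}$.

The result is a sum of $O(m^2)$ terms $a_j/(1+b_jt^2)$ with $0<a_j,b_j\le2^{Cm}$. Over the common denominator, it has size $O(m^3)$. $\square$

We first approximate away from a null set. For $\Sigma\subset\mathbb R^n$, put

$$K_m(\Sigma)=\{x\in[-2,2]^n:\ \operatorname{dist}(x,\Sigma)\ge2^{-m}\}.$$

We say that a tame function $u:\mathbb R^n\to\mathbb R$ has *order $k$* if there are a tame null set $\Sigma$ and a constant $C$ with the following property: for every integer $m\ge1$, some rational function of size at most $Cm^k$ approximates $u$ within $2^{-m}$ on $K_m(\Sigma)$.

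**Lemma 4.2** Every tame function on $\mathbb R^n$ has order $4n$.

**Proof.** We may always enlarge $\Sigma$, and we may change $u$ on a tame null set. By using the approximant with index $C'm$, we may also require the error to be at most $2^{-C'm}$ for any fixed $C'$.

Let $\Sigma$ contain the discontinuities of $u$ and of $1/u$, with the convention $1/0=0$. Both functions are bounded on the compact set $\{x\in[-2,2]^n:\operatorname{dist}(x,\Sigma)\ge\xi\}$, and their suprema there are tame functions of $\xi$. By Proposition 2.1(c),

$$|u|\le2^{Cm}\quad\text{and}\quad|1/u|\le2^{Cm}\qquad\text{on }K_m(\Sigma). \tag{11}$$

We obtain three rules.

(i) *Sums and products of functions of order $k$ have order $k$.* This follows from (10) and (11).

(ii) *If $u$ has order $k$ and vanishes only on a null set, then $|u|^\alpha$ has order $k+3$.* Add the zero set to $\Sigma$. By (11), an approximant $R$ of $u$ with error $2^{-C'm}$, for large $C'$, satisfies on $K_m(\Sigma)$

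$$2^{-Cm-1}\le|R|\le2^{Cm+1},\qquad \big||R|^\alpha-|u|^\alpha\big|\le2^{-m-1}.$$

Now compose the function of Lemma 4.1, with index $O(m)$, with $R$ and use (10).

(iii) *Let $\psi$ take values in $[-\varrho,\varrho]^l$ and have components of order $k$. If the power series $V$ converges absolutely on $[-3\varrho,3\varrho]^l$, then $V\circ\psi$ has order $k+1$.* On $[-2\varrho,2\varrho]^l$, the function $V$ is Lipschitz and is within $2^{-m-1}$ of a Taylor polynomial of size $O(m)$. Compose this polynomial with sufficiently accurate approximants of $\psi$.

We now argue by induction on $n$. Constants have order $0$, which is the case $n=0$. Let $k=4(n-1)$ and write $x=(x',t)$.

By the induction hypothesis, tame functions of $x'$ have order $k$, also as functions of $x$. By (i) and (ii), each $|t-b(x')|^\alpha$ has order $k+3$. So does

$$\tfrac12\big(1+(t-b)\,|t-b|^{-1}\big),$$

which is the indicator function of $\{t>b(x')\}$ outside a null set. By Proposition 2.3(a), the indicator function $\chi_D$ of any tame set $D$ has order $k+3$.

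Apply Proposition 2.3(b) to $u$, extending the functions of $x'$ by zero where necessary. The closure of each $\psi(D)$ is compact. After a finite subdivision, we may therefore assume that $\psi(D)$ lies in a cube with centre $c$, and that the Taylor series of $V$ at $c$ converges absolutely to $V$ on the concentric cube three times as large. Outside a tame null set, (5) gives

$$u=\sum_D\chi_D\,a\,|t-b|^\alpha\,V\big(c+\chi_D(\psi-c)\big).$$

The components of $\chi_D(\psi-c)$ have order $k+3$, and the argument of $V$ always lies in the smaller cube. By (iii) and (i), $u$ has order $k+4=4n$. $\square$

For a continuous function, the exceptional set can be removed by a majority vote among a fixed number of translates.

**Theorem 4.1** Let $u$ be continuous and subanalytic on $K=[-1,1]^n$. There is $C$ such that, for every integer $m\ge1$, some rational function $R$ of size at most $Cm^{4n}$ satisfies

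$$\max_K|u-R|\le2^{-m}.$$

**Proof.** Extend $u$ to $\mathbb R^n$ by composing it with the projection onto $K$. Let $\Sigma$ be given by Lemma 4.2. We may assume that $\Sigma\subset[-3,3]^n$.

Put $\eta=2^{-m}$. The modulus of continuity of $u$ is tame. By Proposition 2.1(c), there is $\tau=2^{-C_1m}$ such that $|u(x+h)-u(x)|\le\eta$ for all $x$ and all $h\in[0,\tau]^n$. Put $m'=C_2m$ and $\xi=2^{-m'}$, where $C_2$ is a large integer independent of $m$.

Choose $M=4n+1$ vectors $h_j$ independently and uniformly in $[0,\tau]^n$. For a fixed $x$, Proposition 2.1(d) gives

$$\mathbb P\big(\operatorname{dist}(x+h_j,\Sigma)<2\xi\big)\le C\xi\tau^{-n}\le\xi^{1/2}.$$

The probability that this occurs for at least $2n+1$ indices is at most $2^M\xi^{n+1/2}$. The cube $K$ has a $\xi$-net with at most $C\xi^{-n}$ points. For large $C_2$, a union bound therefore gives vectors $h_j$ for which every point of the net has at most $2n$ such indices. Consequently, for every $x\in K$, at least $2n+1$ of the points $x+h_j$ lie in $K_{m'}(\Sigma)$.

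Let $R_0$ be the approximant of Lemma 4.2 with index $m'$, and put $R_j(x)=R_0(x+h_j)$. Call $j$ *good at $x$* if $|R_j(x)-u(x)|\le2\eta$. At each $x\in K$, at most $2n$ indices are not good.

For each set $J\subset\{1,\dots,M\}$ with $2n+1$ elements, define

$$S_J=\eta^{-2}\sum_{i,j\in J}(R_i-R_j)^2,\qquad W_J=\frac1{1+S_J},$$

and let

$$R=\frac{\sum_JW_JR_{\min J}}{\sum_JW_J}.$$

Fix $x\in K$. Every $J$ contains a good index, so

$$W_J\,|R_{\min J}-u|\le\eta\,\frac{2+\sqrt{S_J}}{1+S_J}\le3\eta.$$

At least one $J$ contains only good indices, and for this set $W_J\ge1/(1+16M^2)$. Hence $|R-u|\le3\cdot2^M(1+16M^2)\,\eta$ on $K$.

After multiplying numerator and denominator by $\prod_J(1+S_J)$, we see that $R$ is a fixed rational function of $\eta^{-1},R_1,\dots,R_M$, with denominator at least $1$. By (10), its size is $O(m^{4n})$. Increasing $m$ by a constant completes the proof. $\square$

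### 4.2 The algorithm

We add the following assumption.

**H2** A closed cube $K$ is known such that $x_0\in K$ and $f(x)\ge f(x_0)$ for all $x\notin K$.

After affine changes of the variables and of the values, we may assume that $K=[-1,1]^n$, $G=1$, and $|f|\le1$ on $K$. These changes use only $K$, $G$ and the value of $f$ at the centre of $K$. They alter $\sigma$ and $\delta$ by constant factors.

Let $0<\sigma,\delta\le\frac12$ and put $\eta=\sigma\delta/24$. Identify pairs $(P,Q)$ of polynomials of degree at most $s$ with their coefficient vectors in $\mathbb R^d$, where $d=2\binom{n+s}{n}$. Consider the convex set $\mathcal C_s$ defined by

$$\|(P,Q)\|\le2^{s+3}, \tag{12}$$

$$Q(z)\ge2\qquad\text{for all } z\in K, \tag{13}$$

$$|P(z)-f(z)Q(z)|\le2\eta\,Q(z)\qquad\text{for all } z\in K. \tag{14}$$

If the centre of an ellipsoid violates one of these conditions, the violated condition gives a cut whose halfspace contains $\mathcal C_s$.

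**Algorithm 4.1**

**Step 1** Set $x=x_0$ and $s=1$.

**Step 2** Take the ball (12) as the ellipsoid.

**Step 3** If $T(d,2^{s+4}\sqrt d/\eta)$ cuts have been made for this value of $s$, double $s$ and go to Step 2. Otherwise let $(P,Q)$ be the centre. If it violates (12), cut and repeat this step.

**Step 4** Find $z\in K$ with $Q(z)\le\min_KQ+1$. If $Q(z)<2$, cut with (13) and go to Step 3.

**Step 5** (Model step) Put $R=P/Q$, and find $z\in K$ with $R(z)\le\min_KR+\eta$. Evaluate $f(z)$. If $f(z)<f(x)$, set $x=z$.

**Step 6** (Line search) Apply Algorithm 3.1 to $f$ at $x$, with $\sigma$, $\delta$ and $G'=1$. If it reports stationarity, stop with output $x$. Otherwise it returns $y$; set $x=y$.

**Step 7** Cut with (14) at one of the points $y,z$ where it is violated, and go to Step 3.

### 4.3 Convergence analysis

The algorithm does not need to find a model that is accurate everywhere. It is enough that every unsuccessful iteration exposes an error in the current model. Put

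$$\kappa(n)=8n^2+4n+2.$$

**Theorem 4.2** Assume H1 and H2, and let $0<\sigma,\delta\le\frac12$. Algorithm 4.1 is well defined. It outputs a $(\sigma,\delta)$-stationary point $x\in K$, with $f(x)\le f(x_0)$, after at most

$$C\log^{\kappa(n)}\frac1{\sigma\delta}$$

evaluations. The number of operations has a bound of the same form, with an exponent depending only on $n$. The constant $C$ depends on $f$, $G$ and $K$, but not on $x_0$, $\sigma$ or $\delta$.

**Proof.** *The steps are well defined.* When Step 5 is reached, $Q\ge1$ on $K$. If Step 6 returns $y$, then $f(y)<f(x_0)$, so $y\in K$ by H2. Moreover, $f(y)\le f(z)-6\eta$ and $R(y)\ge R(z)-\eta$. Hence

$$\big(f(z)-R(z)\big)+\big(R(y)-f(y)\big)\ge5\eta .$$

Thus (14) is violated at $y$ or at $z$, and Step 7 can be carried out. By Lemma 3.1, any output has the stated properties.

*Termination.* Let $m=\lceil\log_2(1/\eta)\rceil$. By Theorem 4.1, for every $s\ge Cm^{4n}$ there is $P_*/Q_*$ of size at most $s$ with

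$$|P_*-fQ_*|\le\eta Q_*\qquad\text{on }K.$$

Let $(P,Q)$ be within distance $\eta/(2\sqrt d)$ of $(3P_*,3Q_*)$. Then (12) holds. On $K$, the polynomials $P-3P_*$ and $Q-3Q_*$ are at most $\eta/2$ in absolute value. Since $Q_*\ge1$ and $|f|\le1$,

$$Q\ge2Q_*\ge2,\qquad |P-fQ|\le3\eta Q_*+\eta\le2\eta Q .$$

So $\mathcal C_s$ contains a ball of radius $\eta/(2\sqrt d)$. By (6), the allowed number of cuts cannot be reached for such an $s$. The algorithm therefore stops with $s=O(m^{4n})$.

*Evaluations.* For each $s$ there are $O(s^{2n}(s+m))$ cuts. Summing over the doubled values of $s$ gives $O(m^{4n(2n+1)})$ iterations. By Lemma 3.1, each iteration makes $O(m^2)$ evaluations. The total is $O(m^{\kappa(n)})$.

*Operations.* Only the minimizations in Steps 4 and 5 need comment. For fixed $n$, one can decide whether a polynomial inequality of degree at most $s$ has a solution in a given box with $(2s)^{O(n)}$ operations [27].

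By (12), and since $Q\ge1$ on $K$ in Step 5, the function to be minimized has supremum norm and Lipschitz constant $2^{O(s)}$ on $K$. In Step 5, bisection on $t$ with the test $P\le tQ$ finds a level $t\le\min_KR+\eta/2$ for which $\{z\in K:R(z)\le t\}$ is nonempty. Next, bisect $K$, always keeping a closed box that meets this set, until $R$ varies by at most $\eta/2$ on the box. Its centre is a valid point $z$. This takes $O(s+m)$ decisions. Step 4 is handled in the same way. $\square$

Since $f$ has finitely many critical values, a coarse grid turns this into a result on global minimization.

**Theorem 4.3** Assume H1 and H2. For $m=1,2,4,\dots$, evaluate $f$ on the uniform grid of $(m+1)^n$ points of $K$. Then run Algorithm 4.1 with $\sigma=\delta=2^{-m}$, starting from the point with the smallest value among these points and $x_0$. Call the output $x^{(m)}$. There are $C,\gamma>0$, depending only on $f$, $G$ and $K$, such that

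$$f(x^{(m)})-\min f\le C2^{-\gamma m},\qquad \operatorname{dist}(x^{(m)},\operatorname{argmin}f)\le C2^{-\gamma m}.$$

The rounds up to $m$ use at most $Cm^{\kappa(n)}$ evaluations. Their number of operations is bounded by a polynomial in $m$ whose degree depends only on $n$.

**Proof.** The bounds on the work follow from Theorem 4.2.

By H2, $f$ attains its minimum in $K$. The grid therefore gives $f(x^{(m)})\le\min f+C/m$. By Lemma 2.1(b), there is a critical point $\hat x$ within $C2^{-\gamma m}$ of $x^{(m)}$, and so

$$f(\hat x)\le\min f+C/m+C2^{-\gamma m}.$$

There are finitely many critical values. Hence $f(\hat x)=\min f$ for all $m$ above a threshold independent of $x_0$. The Lipschitz property gives the first estimate, after enlarging $C$ to cover the smaller values of $m$.

For the second estimate, apply Proposition 2.1(c) to

$$e(t)=\max\{\operatorname{dist}(x,\operatorname{argmin}f):\ x\in K,\ f(x)\le\min f+t\},$$

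which is tame and tends to zero, and decrease $\gamma$. $\square$

## 5 An application to semismooth and Karush–Kuhn–Tucker systems

We return to (1). An evaluation now returns $F(x)$ and an arbitrary $H\in\partial_BF(x)$, that is, an arbitrary limit of Jacobians at points of differentiability tending to $x$.

**Theorem 5.1** Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz and subanalytic. Suppose that we know a radius $r$ such that $B(0,r)$ contains a solution of (1), and a Lipschitz constant of $F$ on $B(0,r+1)$. There is a deterministic method with the following property. For every $\varepsilon\in(0,\frac12]$, within

$$C\log^{8n^2+4n+2}(1/\varepsilon)$$

evaluations it produces a point $x$ with

$$\|F(x)\|\le\varepsilon\qquad\text{and}\qquad\operatorname{dist}(x,F^{-1}(0))\le\varepsilon .$$

The number of operations has a bound of the same form, with an exponent depending only on $n$. The constant $C$ depends on $F$, $r$ and the Lipschitz constant, but not on $\varepsilon$ or on the starting point in $B(0,r)$.

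**Proof.** Put

$$f(x)=\min\big\{1,\ \|F(x)\|+\max(0,\|x\|^2-r^2)^2\big\}.$$

This function equals $1$ outside $B(0,r+1)$. It is therefore tame, and Lipschitz with a known constant.

If $f(x)\in\{0,1\}$, then $x$ is an extremum and $0\in\partial f(x)$. Otherwise, the vector

$$\frac{H^TF(x)}{\|F(x)\|}+4\max(0,\|x\|^2-r^2)\,x$$

is a limit of gradients of $f$, and so belongs to $\partial f(x)$. Thus H1 holds, and H2 holds with $K=[-r-1,r+1]^n$.

The minimum of $f$ is zero, its minimizers solve (1), and $\|F(x)\|\le f(x)$ whenever $f(x)<1$. The result follows from Theorem 4.3 with $m=O(\log(1/\varepsilon))$. $\square$

Within the scheme (2)–(3), no choice of the memory or of the forcing terms gives such a bound.

**Proposition 5.1** Let $F(u,v)=(v-u^2,\,u^p)$ with an integer $p\ge3$. Let $x_0=(a,a^2)$, where $a=(2\varepsilon)^{1/p}$. For any $N$, $\beta$ and $\eta_k$, every sequence satisfying (2)–(3) needs at least

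$$\tfrac12\,(2^{1/p}-1)\,\varepsilon^{-(1/2-1/p)}$$

steps to reach $\|F(x_k)\|\le\varepsilon$.

**Proof.** By (3), all residuals are at most $\|F(x_0)\|=2\varepsilon$. The first component of $F(x_{k+1})-F(x_k)-H_ks_k$ is $-(u_{k+1}-u_k)^2$. By (2) and (3), its absolute value is at most $4\varepsilon$. Each step therefore changes $u$ by at most $2\sqrt\varepsilon$. On the other hand, $\|F(x_k)\|\le\varepsilon$ requires $|u_k|\le\varepsilon^{1/p}$. $\square$

The nonmonotone method of Section 3 also applies to a locally Lipschitz subanalytic system. Suppose that $\{\|F\|\le c\}$ is bounded for some $c>\|F(x_0)\|$, and apply Corollary 3.1 to $f=\min\{c,\|F\|\}$, given a Lipschitz constant for it. Every accumulation point is then critical for $\|F\|$.

If all matrices of Clarke's generalized Jacobian are nonsingular at one accumulation point, the chain rule shows that $\bar f=0$. Whenever $\bar f=0$, with or without this regularity, the residual falls below $\varepsilon$ after $\varepsilon^{-\theta-o(1)}$ evaluations, where $\theta$ is the exponent in (4) for $\|F\|$. For comparison, the exponent for $\Psi$ is then $(1+\theta)/2$. If $\Psi$ has a Lipschitz gradient, the standard estimate [14] for gradient descent on $\Psi$ is $O(\varepsilon^{-2\theta})$ steps.

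Finally, consider the Karush–Kuhn–Tucker system of a variational inequality with operator $V$ and constraints $h(x)=0$, $g(x)\ge0$, where any bounds are included in $g$. With the Fischer–Burmeister function $\phi(a,b)=\sqrt{a^2+b^2}-a-b$, the reformulation used in [4] is

$$\Phi(x,\lambda,\mu)=\begin{pmatrix}V(x)-\nabla h(x)\lambda-\nabla g(x)\mu\\ h(x)\\ \big(\phi(\mu_i,g_i(x))\big)_i\end{pmatrix}=0 .$$

If $V$, $g$ and $h$ are real analytic, then $\Phi$ is locally Lipschitz and subanalytic. The same holds when $\phi$ is replaced by the minimum function, whose merit function is in general not differentiable.

Theorem 5.1 therefore applies, with $n$ equal to the number of primal and dual variables, once a Lipschitz bound and a ball containing a KKT point are known. It needs no monotonicity, constraint qualification, second-order condition, strict complementarity or local uniqueness. When such an explicit formula for $\Phi$ is available, one could instead approximate the data by polynomials and solve the resulting algebraic problem. Theorem 5.1 needs no formula and no information about the location of the kinks.

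We have not tested either method numerically, and we do not claim that the exponent $\kappa(n)$ is optimal.
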